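# Semiparametric alignment below the sampling step: minimax rates for curves and images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M$ randomly shifted copies of an unknown shape, and one unshifted reference, are sampled on a grid of step $1/n$ in dimension $d$, with Gaussian noise of level $\sigma\ge0$. The shape and the shift density are compactly supported, with known Hölder exponents $a$ and $\beta$, and the energy of the shape is bounded below. For large $n$, and for all $M$ and $\sigma$, we determine the minimax error on the shifts up to constants. It is the sum of the usual noise term and of a sampling term which persists at $\sigma=0$. For $a\le1$ the sampling term is $n^{-a}$, whatever the number of signals. For $a>1$, joint estimation can reduce it to $n^{-1-\beta}+n^{-1}M^{-1/2}$ for curves, but only to $n^{-\beta}+(Mn^d)^{-a/(2a+d)}$ when $d\ge2$. The gap is caused by volume-preserving warps of the sampling cell. For curves we also obtain the exact constant in a low-noise regime. Finally, for $a>1$ we describe all the pairs of a shape and a shift density which the data cannot distinguish.

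## I. Introduction

This paper is concerned with the accuracy of alignment from sampled data. The observations are $M+1$ signals

$$y_j(t)=s(t-\theta_j)+\sigma\varepsilon_j(t),\qquad t\in\mathcal G=\{0,\tfrac1n,\dots,\tfrac{n-1}n\}^d,\quad j=0,\dots,M. \tag{1}$$

The shape $s$ is unknown, $\theta_0=0$, and $\theta_1,\dots,\theta_M$ are drawn from an unknown density $f$. Trigano, Isserles and Ritov [1] study this model for $d=1$ and Lipschitz $s$, with ECG recordings in view. They estimate the shifts jointly, state that most errors are of order $n^{-\delta}$ for any $\delta<1/2$, and plug the estimates into a density estimator. They set the discretization error aside, on the ground that it costs at most one bin. This raises a question at the low noise levels included in their simulations: how much of that last bin can joint estimation recover?

Most of the statistical literature keeps $\sigma$ fixed. Root-$n$ shift estimators are given in [2], [3], and rates for a plug-in density estimator in [4]. Bigot and Charlier [5] show that an error of order $\sigma/\sqrt n$ remains however many curves are observed. The bounds of [6] for several images assume sampling at the Nyquist rate, and those of [7] for aliased images are Cramér–Rao bounds in a finite-dimensional model. These lower bounds vanish with $\sigma$.

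Practitioners know an error which does not vanish with $\sigma$. It is called pixel-phase error in astrometry, where Anderson and King [8] trace it to a degeneracy between the shape and the positions, and peak locking in velocimetry [9]. A classical remedy is to equalize the histogram of the fractional parts of the estimates [10], [11]. In a related vein, [12] observes that averaging whole-pixel pairwise shifts gives subpixel accuracy. The closest theoretical result is due to Bendory et al. [13]. For uniform shifts on a finite grid, they show that downsampling makes the likelihood invariant under a finite group, which permutes and shifts the sub-signals. The symmetry used below is a continuous counterpart of theirs. To our knowledge, the accuracy that it permits has not been determined.

Our assumptions are that $s$ and $f$ are compactly supported and Hölder with exponents $a$ and $\beta$, that the energy of $s$ is bounded below, and that $n$ is large enough. We prove that the minimax root mean squared error on the shifts has order $\min(1,\sigma n^{-d/2})+\rho(n,M)$, where

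$$\rho(n,M)=\begin{cases} n^{-a}, & a\le1,\\[2pt] \min\{n^{-a},\ n^{-1-\beta}+n^{-1}M^{-1/2}\}, & a>1,\ d=1,\\[2pt] \min\{n^{-a},\ n^{-\beta}+(Mn^d)^{-a/(2a+d)}\}, & a>1,\ d\ge2.\end{cases} \tag{2}$$

Thus the one-bin error of [1] cannot be improved in order for Lipschitz shapes. For smoother curves, a form of histogram equalization is rate-optimal whenever joint estimation helps, and in a low-noise regime it attains the exact constant. For images the best possible improvement is much slower, and we attain it by a different method. The last term in (2) is the rate of nonparametric regression from $Mn^d$ observations with unit noise, and it is present even for noiseless data.

Section II gives the assumptions and the estimators. Section III contains the upper and lower bounds, and the results on the identifiability of $f$. Section IV works out some consequences. Technical proofs are collected in the appendix.

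## II. Semiparametric estimation of the shifts

### A. Assumptions

We write

$$h=1/n,\qquad \Lambda=h\mathbb Z^d,\qquad \tau=\sigma h^{d/2},\qquad Q=[0,1/3]^d.$$

The coordinates of $x$ are $x^{(r)}$ and the unit vectors are $e_r$. "Periodic" means $\Lambda$-periodic unless stated otherwise.

For $\gamma>0$ and $\ell=\lceil\gamma\rceil-1$, the Hölder norm $\|g\|_\gamma$ on $\mathbb R^d$ is the largest supremum norm of the derivatives of order at most $\ell$, plus the largest $(\gamma-\ell)$-Hölder constant of those of order $\ell$. In particular, $\gamma=1$ means Lipschitz. Given $a,\beta>0$, we assume the following.

- **(H-1)** The real function $s$ vanishes outside $Q$, $\|s\|_a\le L$, and $\int s^2\ge1$.
- **(H-2)** The probability density $f$ vanishes outside $Q$, and $\|f\|_\beta\le L$.
- **(H-3)** We have $\theta_0=0$. The shifts $\theta_1,\dots,\theta_M$ have density $f$, the $\varepsilon_j(t)$ are standard normal, and all these variables are independent.

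As in [1], the support conditions keep every signal inside the window. The minimax risk is

$$R(n,M,\sigma)=\inf_{\hat\theta}\ \sup_{s,f}\Big(\frac1M\sum_{j=1}^M\mathbb E|\hat\theta_j-\theta_j|^2\Big)^{1/2}.$$

**Throughout the paper, $L\ge L_0(d,a,\beta)$ and $n\ge n_0(d,a,\beta,L)$, where $L_0$ and $n_0$ are large enough.** The positive constants $c,C$ depend only on $d,a,\beta,L$ and may change from line to line.

We use the following consequences of the chain rule without comment. Hölder bounds are stable under products and under composition with a smooth function. When $a>1$, they are also stable under composition with, and inversion of, a map $\mathrm{id}+b$ such that $\|b\|_a\le C$ and $\|\nabla b\|\le1/2$.

### B. Computation of the shift estimators

We first locate each signal by the circular centroid of its low-frequency energy. For $k\in\mathbb Z^d$ put $\hat c_j(k)=h^d\sum_{t\in\mathcal G}y_j(t)e^{-2\pi ik\cdot t}$, and let

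$$Z_{j,r}=\sum_{|k|_\infty\le k_0}\hat c_j(k)\,\overline{\hat c_j(k+e_r)},\qquad e^{2\pi iX_j^{(r)}}=\frac{Z_{j,r}}{|Z_{j,r}|},\qquad X_j^{(r)}\in[-\tfrac16,\tfrac56).$$

The integer $k_0=k_0(d,a,L)$ is fixed in Appendix B, and $X_j^{(r)}=0$ if $Z_{j,r}=0$. The first estimator compares each signal with the reference:

$$\hat\theta_j^{\rm A}=X_j-X_0 .$$

The second is defined for $d=1$. It compares each curve with all the others in whole bins, and averages:

$$\hat\theta_j^{\rm B}=\frac hM\sum_{l=1}^M\Big(\Big\lfloor\frac{X_j-X_l}h\Big\rfloor-\Big\lfloor\frac{X_0-X_l}h\Big\rfloor\Big).$$

The sum is the signed number of points of the sets $X_l+\Lambda$ lying between $X_0$ and $X_j$. This estimator is therefore a version of the corrections in [10]–[12].

The third regresses the position of a signal on its position within a cell. Let $[x]$ be the representative of $x$ modulo $\Lambda$ in $[-h/2,h/2)^d$. Fix $j$ and a bandwidth $0<\delta\le h/2$. Given $x$, put $v_l=[X_l-x]/\delta$. Fit a polynomial in $v_l$ of degree at most $\lceil a\rceil-1$ to the responses $e^{2\pi iX_l^{(r)}}$ by least squares, using the indices $l\notin\{0,j\}$ with $|v_l|\le1$. Let $\hat m_r(x)$ be its constant term, or $1$ if the fit is not unique. Then

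$$(\hat\theta_j^{\rm C})^{(r)}=X_j^{(r)}-X_0^{(r)}-\frac1{2\pi}\operatorname{Arg}\big(\hat m_r(X_j)\,\overline{\hat m_r(X_0)}\big),$$

where $\operatorname{Arg}$ takes values in $(-\pi,\pi]$ and $\operatorname{Arg}0=0$.

## III. Theoretical aspects

### A. A symmetry of the model and a heuristic argument

A *warp* is a map $\varphi=\mathrm{id}+u$, where $u:\mathbb R^d\to\mathbb R^d$ is continuous and periodic, with $u(0)=0$. Put $s^\varphi(x)=s(-\varphi(-x))$. If $\varphi$ is a $C^1$ diffeomorphism, put also $f^\varphi=(f\circ\varphi)\,|\det\nabla\varphi|$.

**Proposition 1.** *For every warp $\varphi$, every $t\in\Lambda$ and every $\theta$,*

$$s^\varphi(t-\theta)=s(t-\varphi(\theta)). \tag{3}$$

*If $\varphi$ is a $C^1$ diffeomorphism, then $(s^\varphi,f^\varphi)$ and $(s,f)$ give the same law to the observations.*

*Proof.* Periodicity gives $\varphi(\theta-t)=\varphi(\theta)-t$, hence (3). If $\theta$ has density $f^\varphi$, then $\varphi(\theta)$ has density $f$. The reference is unchanged because $\varphi(0)=0$. ∎

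The following heuristic explains (2) for $a>1$. It is not used in the proofs. A warp of amplitude $\eta$ oscillating at scale $h$ preserves the smoothness of $s$ when $\eta\lesssim h^a$. By (3), it can then be detected only through its effect on the shift density, which to first order is

$$f^\varphi-f\approx f\operatorname{div}u+u\cdot\nabla f .$$

This effect is undetectable when it is smaller than $h^\beta$, since $f$ is unknown, or smaller than $M^{-1/2}$, since the sample is finite.

For $d=1$ the first term has size $\eta/h$, which leads to $\eta\approx h(h^\beta+M^{-1/2})$. For $d\ge2$ we may take $\operatorname{div}u=0$, and the effect drops to size $\eta$. We may also place many independent vortices in one cell, and this produces a nonparametric rate.

### B. Errors of the estimators

The first result shows that the preliminary location $X_j$ has a periodic bias.

**Proposition 2.** *Under (H-1)–(H-3), there is a periodic function $b$, depending on $s$ and $n$, such that $\psi=\mathrm{id}+b$ has the following properties.*

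1. *$\|b\|_a\le C$ and $|b(x)-b(x')|\le Ch^a$ for all $x,x'$. If $a>1$, then $\|\nabla b\|\le Ch^{a-1}\le1/2$, so that $\psi$ is a diffeomorphism with a 2-Lipschitz inverse.*
2. *$|X_j-\psi(\theta_j)|\le\zeta_j$, where $\zeta_j$ is a fixed function of $\varepsilon_j$ alone and $\mathbb E\zeta_j^p\le C_p\tau^p$ for all $p\ge1$.*
3. *For $j\ge1$, the variables $W_j=(X_j-\theta_j)\bmod\mathbb Z^d$ and $\theta_j$ are conditionally independent given $U_j=\theta_j\bmod\Lambda$.*

*Proof.* See Appendix B. ∎

Since $X_j$ is bounded, it follows that

$$(\mathbb E|\hat\theta^{\rm A}_j-\theta_j|^2)^{1/2}\le C\big(\min(1,\tau)+h^a\big). \tag{4}$$

This bound does not use the smoothness of $f$. The next two propositions use it to remove the bias.

**Proposition 3.** *Assume (H-1)–(H-3), with $d=1$ and $a>1$. Then*

$$(\mathbb E|\hat\theta^{\rm B}_j-\theta_j|^2)^{1/2}\le\frac h{\sqrt{6M}}+\frac hM+C(h^{1+\beta}+\tau).$$

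*Proof.* See Appendix C. ∎

**Proposition 4.** *Assume (H-1)–(H-3), with $a>1$ and $M\ge2$. There is a constant $c_0>0$ such that, if $\delta\le h/2$ and $\tau\le c_0\delta$, then*

$$(\mathbb E|\hat\theta^{\rm C}_j-\theta_j|^2)^{1/2}\le C\big(\tau+h^\beta+\delta^a+(Mn^d\delta^d)^{-1/2}\big).$$

*Proof.* See Appendix D. ∎

### C. Lower bounds and minimax risk

We call an error level $\lambda$ *unavoidable* if every estimator satisfies

$$\sup_{s,f}\ \frac1M\sum_{j=1}^M\mathbb P\big(|\hat\theta_j-\theta_j|\ge c\lambda\big)\ge c. \tag{5}$$

The left-hand side is the worst-case expected proportion of misaligned signals, so it matches the criterion used in [1]. Inequality (5) implies $R\ge c\lambda$.

**Proposition 5.** *The level $\min(1,\tau)$ is unavoidable. If $a\le1$, so is $h^a$. Both statements hold even when $s$ and $f$ are known.*

*Proof.* See Appendix E. The noise term is essentially known [5], and is included for completeness. ∎

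Put $\delta_*=(Mn^d)^{-1/(2a+d)}$.

**Proposition 6.** *Let $a>1$.*

1. *If $d=1$, the levels $\min(h^a,h^{1+\beta})$ and $\min(h^a,hM^{-1/2})$ are unavoidable.*
2. *If $d\ge2$, the levels $\min(h^a,h^\beta)$ and $\min(h^a,\delta_*^a)$ are unavoidable.*

*In each case, the second level remains unavoidable for one fixed and known density $f\in C^\infty$.*

*Proof.* See Appendix F. ∎

These bounds together give the main result.

**Theorem 1.** *Assume (H-1)–(H-3), $L\ge L_0$ and $n\ge n_0$, and let $\rho$ be given by (2). For all $M\ge1$ and $\sigma\ge0$,*

$$c\,\big(\min(1,\sigma n^{-d/2})+\rho(n,M)\big)\le R(n,M,\sigma)\le C\,\big(\min(1,\sigma n^{-d/2})+\rho(n,M)\big).$$

*Moreover, this level is unavoidable in the sense of (5).*

*Proof.* We have $\min(x,y+z)\le\min(x,y)+\min(x,z)$ for nonnegative numbers. The claimed level is therefore at most three times the largest of the levels in Propositions 5 and 6, which proves the lower bound.

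If $a\le1$ or $\tau\ge1$, the upper bound is (4). Otherwise, for $d=1$, take the better of (4) and Proposition 3.

It remains to treat $d\ge2$, $a>1$ and $\tau<1$. In view of (4), it suffices to attain $C(\tau+h^\beta+\delta_*^a)$. Let $\delta=\max(\delta_*,\tau^{1/a})$.

If $\delta>h/2$, then $h^a\le2^a(\delta_*^a+\tau)$, and (4) is enough.

If $\delta\le h/2$, then $M\ge2$ and $\tau\le\delta^a\le h^{a-1}\delta\le c_0\delta$, so Proposition 4 applies. We conclude because $\delta^a\le\delta_*^a+\tau$ and $(Mn^d\delta^d)^{-1/2}\le\delta_*^a$. ∎

When the term $n^{-1}M^{-1/2}$ dominates, the constant in Proposition 3 cannot be improved either.

**Theorem 2.** *Assume (H-1)–(H-3), with $d=1$, $a>1$ and $L\ge L_0$. Let $n\to\infty$ with*

$$M/n^{2a-2}\to\infty,\qquad M/n^{2\beta}\to0,\qquad\sigma^2nM\to0 .$$

*Then*

$$R(n,M,\sigma)=\frac{1+o(1)}{n\sqrt{6M}},$$

*and $\hat\theta^{\rm B}$ attains this risk.*

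*Proof.* The conditions imply $M\to\infty$ and $h^{1+\beta}+\tau=o(hM^{-1/2})$, so the upper bound follows from Proposition 3. The lower bound is proved in Appendix G. ∎

### D. Identifiability of the shift density

For $a>1$, warps are the only source of ambiguity in the model.

**Theorem 3.** *Let $L\ge L_0$ and $n\ge n_0$, and fix $M\ge1$ and $\sigma\ge0$. Call two pairs $(s,f)$ and $(\tilde s,\tilde f)$ satisfying (H-1) and (H-2) equivalent if they give the same law to the observations. Put $\gamma=\max(a-1,\beta)$.*

1. *For all $a,\beta>0$, there are equivalent pairs with $\sup|f-\tilde f|\ge cn^{-\gamma}$.*
2. *If $a>1$, two pairs are equivalent if and only if $(\tilde s,\tilde f)=(s^\varphi,f^\varphi)$ for a warp $\varphi$ which is a $C^1$ diffeomorphism.*
3. *If $a>1$ and $\beta\ge1$, all equivalent pairs satisfy $\sup|f-\tilde f|\le Cn^{-\gamma}$.*

*Proof.* We use the operator $\Pi g(x)=h^d\sum_{t\in\Lambda}g(x+t)$ and Lemma 1 of Appendix A.

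*Part 1.* Take $s_0,f_0$ and the ball $B$ from Appendix E. Let $u(x)=\eta\sin(2\pi x^{(1)}/h)e_1$, with $\eta=ch^{1+\gamma}$ and $c$ small. Then $\|u\|_a$ and $\|u\|_{1+\beta}$ are at most 1, and $\varphi=\mathrm{id}+u$ is a diffeomorphism. Hence $(s_0^\varphi,f_0^\varphi)$ satisfies the assumptions and is equivalent to $(s_0,f_0)$. At a point $t\in\Lambda\cap B$,

$$f_0^\varphi(t)-f_0(t)=2\pi\eta f_0(t)/h\ge ch^\gamma .$$

*Part 2.* One implication is Proposition 1. For the other, take equivalent pairs, and let $\psi,\tilde\psi$ be their maps from Proposition 2. Put $S(x)=(s(t-x))_{t\in\mathcal G}$, and define $\tilde S$ likewise. Regard the preliminary location as a function $X$ of a vector. Proposition 2 with $\sigma=0$ gives $X(S(x))=\psi(x)$ and $X(\tilde S(x))=\tilde\psi(x)$ for $x\in Q$.

The means of $y_0$ agree, so $\psi(0)=\tilde\psi(0)$. Hence $\varphi=\psi^{-1}\circ\tilde\psi$ is a warp and a $C^1$ diffeomorphism.

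Let $\theta\sim f$ and $\tilde\theta\sim\tilde f$. Gaussian convolution is injective, so $S(\theta)$ and $\tilde S(\tilde\theta)$ have the same law. Applying $\psi^{-1}\circ X$ shows that $\theta$ and $\varphi(\tilde\theta)$ have the same law, that is, $\tilde f=f^\varphi$.

The identity $V=S(\psi^{-1}(X(V)))$ holds almost surely for $V=S(\theta)$, and therefore also for $V=\tilde S(\tilde\theta)$. By continuity,

$$\tilde s(t-x)=s(t-\varphi(x))\qquad\text{for } t\in\mathcal G \text{ and } \tilde f(x)>0 .$$

For such $x$, both $x$ and $\varphi(x)$ lie in $Q$, so both sides vanish when $t\in\Lambda\setminus\mathcal G$. Since $\Pi\tilde f=1+O(h^\beta)>0$, every point of $\mathbb R^d$ has the form $t-x$ with $t\in\Lambda$ and $\tilde f(x)>0$. Thus $\tilde s=s^\varphi$ by (3).

*Part 3.* Write $\varphi=\mathrm{id}+u$ for the warp just constructed. We have $u=\tilde b-b\circ\varphi$ and $u(0)=0$. Proposition 2 then gives $|u|\le Ch^a$ and $\det\nabla\varphi=1+O(h^{a-1})$.

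Next, $\Pi\tilde f=((\Pi f)\circ\varphi)\det\nabla\varphi$, so Lemma 1 also gives $\det\nabla\varphi=1+O(h^\beta)$.

Finally, put $\mu_f=\Pi(xf)/\Pi f$, which equals $\int xf+O(h^\beta)$. Since $u$ and $\det\nabla\varphi$ are periodic, $\mu_f\circ\varphi=\mu_{\tilde f}+u$. Together with $u(0)=0$, this gives $|u|\le Ch^\beta$.

Hence $|u|+|\det\nabla\varphi-1|\le Ch^\gamma$. The claim follows because $f$ is bounded and Lipschitz. ∎

**Remark 1.** It is noted in [1] that, for bounded $n$, the estimated shifts are blurred by an error with variance of order $\sigma^2/n$. Theorem 3 exhibits a further obstruction, which no deconvolution can remove. For fixed $n\ge n_0$, no estimator of $f$ is consistent throughout the model as $M\to\infty$, even if $\sigma=0$.

## IV. Applications

### A. Lipschitz curves

Take $d=a=1$, which is the smoothness assumed in [1]. Theorem 1 gives

$$R\asymp\min(1,\sigma/\sqrt n)+1/n\qquad\text{for every } M.$$

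The same holds if $f$ is only assumed to be supported in $Q$ and bounded by $L$, because (4) does not use its smoothness. Comparing each curve with the reference already attains this rate. Over this class, joint estimation can therefore improve only the constant.

### B. Smoother curves and images

Take $a=2$ and $\sigma=0$, so that pairwise alignment has worst-case error of order $n^{-2}$. Theorem 1 gives the following comparison.

| | Curves ($d=1$) | Images ($d=2$) |
|---|---|---|
| The risk is $o(n^{-2})$ exactly when | $\beta>1$ and $M\gg n^2$ | $\beta>2$ and $M\gg n^4$ |
| Its order is then | $n^{-1-\beta}+n^{-1}M^{-1/2}$ | $n^{-\beta}+(Mn^2)^{-1/3}$ |
| It is $O(n^{-3})$ exactly when | $\beta\ge2$ and $M\gtrsim n^4$ | $\beta\ge3$ and $M\gtrsim n^7$ |

### C. Discussion

For $a>1$, joint estimation can change the order of the risk only if $\sigma\ll n^{d/2-a}$. For curves and planar images, this is a low-noise phenomenon. For $d\ge3$ and $1<a<d/2$, it also occurs at fixed $\sigma$.

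Our choice among the three estimators uses $a$ and $\beta$, and some such knowledge is necessary. Take $d=1$, $\sigma=0$ and $M\ge n^4$. The classes $(a,\beta)=(3,1)$ and $(a,\beta)=(2,2)$ both have minimax risk of order $n^{-3}$. Let $\varphi(x)=x+cn^{-2}\sin(2\pi nx)$, and let $s_0,f_0$ be as in Appendix E. The pair $(s_0,f_0^{\varphi^{-1}})$ belongs to the first class and $(s_0^\varphi,f_0)$ to the second, and they give the same law to the data. By Lemma 2 of Appendix F, every estimator has risk at least $cn^{-2}$ on one of the two classes.

## V. Conclusion

Regular sampling lets a periodic deformation of the shifts be absorbed into the unknown shape. For compactly supported Hölder shapes and densities, and for large $n$, we have determined the resulting minimax alignment error for every noise level and every number of signals. When $a>1$, the best correction for curves comes from the distribution of the fractional parts of the shifts. In higher dimension, volume-preserving warps leave that distribution almost unchanged, and the optimal rate is attained by a regression on the position within a cell. Exact constants outside the regime of Theorem 2 remain open.

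## Appendix

### A. Periodic functions and Riemann sums

**Lemma 1.** *Let $\gamma>0$.*

1. *If $p$ is periodic and $\|p\|_\gamma\le C$, then $|p(x)-p(x')|\le C'h^\gamma$ for all $x,x'$. If $\gamma>1$, then also $|\nabla p|\le C'h^{\gamma-1}$.*
2. *If $g$ vanishes outside $Q$ and $\|g\|_\gamma\le C$, then $\Pi g(x)=h^d\sum_{t\in\Lambda}g(x+t)$ satisfies $\|\Pi g\|_\gamma\le C'$ and $|\Pi g-\int g|\le C'h^\gamma$.*

*Here $C'$ depends only on $C,\gamma,d$.*

*Proof.* We may suppose that the functions are real. Let $\ell=\lceil\gamma\rceil-1$. By periodicity, the derivatives of $p$ of order $\ell$ have oscillation $O(h^{\gamma-\ell})$. A derivative of order $k\ge1$ has mean zero on a cell, so it is bounded by its oscillation. The oscillation of a derivative of order $k-1$ is then at most $dh$ times the largest such bound. Descending induction on $k$ proves part 1.

At any point, the sum defining $\Pi g$ has $O(h^{-d})$ nonzero terms, which bounds its Hölder norm. The function $\Pi g$ is periodic and its mean on a cell is $\int g$, so part 1 applies. ∎

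### B. Proof of Proposition 2

Let $c_s(k)=\int s(x)e^{-2\pi ik\cdot x}dx$. By Parseval's identity,

$$z_r:=\sum_{k\in\mathbb Z^d}c_s(k)\overline{c_s(k+e_r)}=\int s(x)^2e^{2\pi ix^{(r)}}dx .$$

By (H-1), the argument of $z_r$ lies in $[0,2\pi/3]$, and $|z_r|\ge\operatorname{Re}(e^{-i\pi/3}z_r)\ge1/2$. The class (H-1) is relatively compact in $L^2$, so its Fourier tails tend to zero uniformly. Fix $k_0$ so that restricting the sum to $|k|_\infty\le k_0$ changes it by at most $1/20$, for every $s$ in the class.

We drop the index $j$. For $\theta\in Q$, the function $s(\cdot-\theta)$ vanishes on $\Lambda\setminus\mathcal G$. Hence $\hat c(k)=e^{-2\pi ik\cdot\theta}(P_k(\theta)+N_k)$, where

$$P_k(\theta)=h^d\sum_{t\in\Lambda}s(t-\theta)e^{-2\pi ik\cdot(t-\theta)},\qquad N_k=\sigma h^d\sum_{t\in\mathcal G}\varepsilon(t)e^{-2\pi ik\cdot(t-\theta)} .$$

It follows that

$$e^{-2\pi i\theta^{(r)}}Z_r=\sum_{|k|_\infty\le k_0}(P_k+N_k)\overline{(P_{k+e_r}+N_{k+e_r})}. \tag{6}$$

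Let $Z_r^0(\theta)$ be the right-hand side with all $N_k$ set to zero. By Lemma 1, $P_k$ is periodic, $\|P_k\|_a\le C$ and $P_k=c_s(k)+O(h^a)$. So $|Z_r^0-z_r|\le1/10$ for $n\ge n_0$.

Consequently $|Z_r^0|\ge2/5$. Since $\arcsin(1/5)<\pi/12$, its argument can be written $2\pi b^{(r)}(\theta)$ with $b^{(r)}\in[-\frac1{24},\frac13+\frac1{24}]$. The function $b$ is periodic and $\|b\|_a\le C$. Lemma 1 gives property 1.

Let $\nu=\max_{|k|_\infty\le k_0+1}|N_k|$. This variable does not depend on $\theta$. Each $N_k$ is complex Gaussian with $\mathbb E|N_k|^2=\tau^2$, so $\mathbb E\nu^p\le C_p\tau^p$.

The right-hand side of (6) is within $C(\nu+\nu^2)$ of $Z_r^0$. Also, $\psi^{(r)}(\theta)$ lies in $[-\frac16,\frac56)$, at distance at least $1/8$ from the endpoints. Hence $|X-\psi(\theta)|\le C\nu$ when $\nu$ is below a small constant. Otherwise the same inequality holds because $X$ is bounded. This gives property 2 with $\zeta=C\nu$.

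Finally, $Z_r\ne0$ almost surely, since it is a polynomial in $\varepsilon$ which is nonzero at $\varepsilon=0$. By (6), $W$ is then a function of $(P_k(\theta),N_k)_k$. Adding an element of $\Lambda$ to $\theta$ leaves $P_k$ unchanged, and acts on $(N_k)_k$ as a cyclic shift of the noise array. So the law of $W$ given $\theta$ depends only on $\theta\bmod\Lambda$, which is property 3. ∎

### C. Proof of Proposition 3

Take $j=1$ and put $\theta_l'=\psi^{-1}(X_l)$, so that $|\theta_l'-\theta_l|\le2\zeta_l$. The map $\psi$ is increasing and commutes with translation by $h$. For every integer $m$, the inequality $X_i-X_l\ge mh$ is therefore equivalent to $\theta_i'-\theta_l'\ge mh$. Thus

$$\hat\theta_1^{\rm B}=\frac hM\sum_{l=1}^MD_l,\qquad D_l=\Big\lfloor\frac{\theta_1'-\theta_l'}h\Big\rfloor-\Big\lfloor\frac{\theta_0'-\theta_l'}h\Big\rfloor .$$

Condition on $(\theta_1,\varepsilon_0,\varepsilon_1)$, and let $z=(\theta_1'-\theta_0')/h$. Every $D_l$ belongs to $\{\lfloor z\rfloor,\lfloor z\rfloor+1\}$. Replace $D_1$ by the same expression computed with a new independent curve in place of curve $l$. This changes the estimator by at most $h/M$, and makes the $D_l$ conditionally i.i.d.

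Let $\mu$ be their conditional mean. Since they take two consecutive integer values, their conditional variance is $w(\mu)$, where $w(x)=\{x\}(1-\{x\})$ and $\{x\}$ is the fractional part.

For fixed $x$ and $\theta\sim f$, the variable $\{(x-\theta)/h\}$ has density $v\mapsto\Pi f(x-hv)=1+O(h^\beta)$ on $[0,1)$. Hence, uniformly in $x$,

$$h\,\mathbb E\lfloor(x-\theta)/h\rfloor=x-\mathbb E\theta-h/2+O(h^{1+\beta}).$$

The floor function is monotone, $\theta_l'$ lies between $\theta_l-2\zeta_l$ and $\theta_l+2\zeta_l$, and $\zeta_l$ is independent of $\theta_l$. So the same formula holds with $\theta_l'$ inside the floor, up to a further error $O(\tau)$.

Put $\kappa=h^\beta+\tau/h$. Taking $x=\theta_1'$ and $x=\theta_0'$ gives $\mu=z+O(\kappa)$, and therefore $\mathbb E|\mu-\theta_1/h|^2\le C\kappa^2$. Since $w$ is 1-Lipschitz and $\int_0^1w=1/6$,

$$\mathbb Ew(\mu)\le\mathbb Ew(\theta_1/h)+C\kappa\le1/6+C\kappa .$$

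By the triangle inequality in $L^2$, the risk is at most

$$\frac hM+h\sqrt{\frac{1/6+C\kappa}M}+Ch\kappa\ \le\ \frac hM+\frac h{\sqrt{6M}}+Ch\kappa .\qquad∎$$

### D. Proof of Proposition 4

Put $N=(M-1)(\delta/h)^d$. The estimator is bounded, so we may assume $N\ge1$. All sums below run over $l\notin\{0,j\}$.

*The regression function.* Let $g=b\circ\psi^{-1}$. This function is periodic, $\|g\|_a\le C$, and $\psi^{-1}=\mathrm{id}-g$. Define

$$m_r(x)=\mu_re^{2\pi ig^{(r)}(x)},\qquad\mu_r=\int f(x)e^{2\pi ix^{(r)}}dx .$$

Then $\|m_r\|_a\le C$, and $|\mu_r|\ge1/2$ because $f$ is supported in $Q$.

Let $\mathcal F$ be the $\sigma$-field generated by the pairs $(U_l,W_l)$. Since $\mathbb Z^d\subset\Lambda$, the variables $X_l\bmod\Lambda$ are $\mathcal F$-measurable. Given $\mathcal F$, the responses $Y_l=e^{2\pi iX_l^{(r)}}$ are independent. By property 3 of Proposition 2 and by Lemma 1,

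$$\mathbb E[Y_l\mid\mathcal F]=e^{2\pi iW_l^{(r)}}\,\frac{\Pi(fe^{2\pi ix^{(r)}})(U_l)}{\Pi f(U_l)}=e^{2\pi iW_l^{(r)}}\big(\mu_r+O(h^\beta)\big).$$

Moreover $X_l-\theta_l=b(\theta_l)+O(\zeta_l)=g(X_l)+O(\zeta_l)$. Hence, almost surely,

$$\big|\mathbb E[Y_l\mid\mathcal F]-m_r(X_l)\big|\le C(h^\beta+\zeta_l). \tag{7}$$

*The design.* Fix $x$. Let $q(v)$ be the vector of monomials of degree at most $\lceil a\rceil-1$, and put

$$I_l=\mathbf 1\{|v_l|\le1\},\qquad\Gamma=N^{-1}\sum_lI_l\,q(v_l)q(v_l)^\top .$$

By Lemma 1 and the bound on $\nabla b$, the density of $\psi(\theta_l)\bmod\Lambda$ lies between $ch^{-d}$ and $Ch^{-d}$. Since $\zeta_l$ is independent of $\theta_l$, we get $\mathbb P(I_l=1\mid\zeta_l)\le C(\delta+\zeta_l)^d/h^d$. For $\tau\le\delta$ this yields

$$\mathbb E[I_l]\le C(\delta/h)^d,\qquad \mathbb E[I_l\zeta_l^p]\le C\tau^p(\delta/h)^d\quad(p=1,2). \tag{8}$$

By compactness, there is $c_1>0$ with the following property. For each unit vector $z$, we have $(z\cdot q)^2\ge c_1$ on some ball $B(v_0,2c_1)$ contained in the open unit ball.

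The point $v_l$ belongs to that ball if $[\psi(\theta_l)-x]\in B(\delta v_0,c_1\delta)$ and $\zeta_l\le c_1\delta$. These two events are independent. The first has probability at least $c(\delta/h)^d$. The second has probability at least $1/2$ if $c_0$ is small.

Thus $\mathbb E\Gamma\succeq2c_2\,\mathrm{Id}$ for some $c_2>0$. By (8), the entries of $\Gamma$ have variance at most $C/N$. By Chebyshev's inequality, the event $\mathcal A=\{\Gamma\succeq c_2\,\mathrm{Id}\}\in\mathcal F$ has probability at least $1-C/N$.

*The error of the fit.* We now follow the usual argument for local polynomials [14, Ch. 1]. On $\mathcal A$,

$$\hat m_r(x)=\sum_lw_lY_l,\qquad w_l=N^{-1}I_l\,q(0)^\top\Gamma^{-1}q(v_l),\qquad|w_l|\le CI_l/N .$$

These weights reproduce polynomials of degree at most $\lceil a\rceil-1$, and $m_r(X_l)=m_r(x+\delta v_l)$ by periodicity. Taylor's formula, conditional independence, (7) and (8) give

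$$\begin{aligned}\mathbb E\big[|\hat m_r(x)-m_r(x)|^2\mathbf 1_{\mathcal A}\big]&\le\frac C{N^2}\sum_l\mathbb EI_l+C\,\mathbb E\Big(\frac1N\sum_lI_l(\delta^a+h^\beta+\zeta_l)\Big)^2\\&\le C\big(N^{-1}+\delta^{2a}+h^{2\beta}+\tau^2\big).\end{aligned}$$

Put $\Delta_r(x)=\min(1,|\hat m_r(x)-m_r(x)|)$. Since $\mathbb P(\mathcal A^c)\le C/N$, the same bound holds for $\mathbb E\Delta_r(x)^2$, uniformly in $x$. It also holds at $x=X_0$ and $x=X_j$, which are independent of the signals used in the fit.

We have $|m_r|\ge1/2$, and the oscillation of $g$ is $O(h^a)$. Therefore

$$\frac1{2\pi}\operatorname{Arg}\big(\hat m_r(X_j)\overline{\hat m_r(X_0)}\big)=g^{(r)}(X_j)-g^{(r)}(X_0)+O\big(\Delta_r(X_j)+\Delta_r(X_0)\big).$$

Up to this error, $\hat\theta_j^{\rm C}$ equals $\psi^{-1}(X_j)-\psi^{-1}(X_0)$, which is within $2(\zeta_j+\zeta_0)$ of $\theta_j$. ∎

### E. Proof of Proposition 5

The following objects are used in all the lower bounds. Fix $s_0\in C^\infty$ with $\int s_0^2\ge2$, and a density $f_0$ with $\sqrt{f_0}\in C^\infty$, both compactly supported in the interior of $Q$. Fix a ball $B=B(x_0,r_0)$ such that $f_0\ge c$ on $B(x_0,2r_0)$.

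Suppose that a warp $\varphi=\mathrm{id}+u$ has $\|u\|_a$ bounded by a constant depending only on $d,a,\beta$. Then $\sup|u|\le Ch^a$ by Lemma 1, so $s_0^\varphi$ satisfies (H-1) for $L\ge L_0$ and $n\ge n_0$. If $\varphi$ is also a diffeomorphism, then $f_0^\varphi$ satisfies (H-2) in each of the following two cases:

- $\|u\|_{1+\beta}$ is bounded in the same way;
- $\det\nabla\varphi=1$ and $\|u\|_\beta$ is bounded in the same way.

In Appendices E–G we bound the error for $j=1$, averaged over a family of hypotheses. The same argument applies to every $j$ with the same family, so averaging over $j$ gives the stated results.

Fix a shape and take $f=f_0$. Let $0<|v|\le r_0$, and let $E\subset B$ have measure at least $c$. Suppose that for each $x\in E$, the laws of $y_1$ given $\theta_1=x$ and given $\theta_1=x+v$ are within $1/2$ in total variation. Put

$$p(x)=\mathbb P\big(|\hat\theta_1-x|\ge|v|/2\ \big|\ \theta_1=x\big).$$

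Then $p(x)+p(x+v)\ge1/2$ on $E$. Hence $\int pf_0\ge c$, and $|v|$ is unavoidable.

*The noise term.* We may suppose $\sigma>0$. Take $s=s_0$, $E=B$ and $v=c\min(1,\tau)e_1$. The Kullback–Leibler divergence between the two laws is at most $Cn^d|v|^2/\sigma^2=C|v|^2/\tau^2$. For small $c$, Pinsker's inequality gives the required bound.

*The case $a\le1$.* Let $\chi$ be smooth with period 1, equal to 0 on $[0,\frac14]$ and to 1 on $[\frac12,\frac34]$. Put

$$\eta=h\big(\lfloor h^{a-1}\rfloor-\tfrac12\big)\in[h^a/4,\,h^a],\qquad v=\eta e_1,\qquad u(x)=\chi(x^{(1)}/h)\,v .$$

Then $\|u\|_a$ is bounded, and we take $s=s_0^\varphi$. Let $E$ be the set of $x\in B$ with $\{x^{(1)}/h\}\in[\frac12,\frac34]$. Since $\eta/h$ is a half-integer, $\varphi(x)=x+v=\varphi(x+v)$ on $E$. By (3), the two laws of $y_1$ coincide. ∎

### F. Proof of Proposition 6

Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

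**Lemma 2.** *For $i=0,1$, let $\varphi_i$ be a warp which is a $C^1$ diffeomorphism, and let $\mathbb P_i$ correspond to a pair $(s_0^{\varphi_i},f_{(i)})$. Under $\mathbb P_i$, put $\vartheta_j=\varphi_i(\theta_j)$, and let $p_i$ be the density of $\vartheta_1$. Suppose that $MH^2(p_0,p_1)\le1/4$, and that $|\varphi_0^{-1}-\varphi_1^{-1}|\ge2\lambda$ on a set $E$. Then every estimator satisfies*

$$\sum_{i=0,1}\mathbb P_i\big(|\hat\theta_1-\theta_1|\ge\lambda,\ \vartheta_1\in E\big)\ge\frac12\int_E\min(p_0,p_1).$$

*Proof.* By (3), under both hypotheses $y_j(t)=s_0(t-\vartheta_j)+\sigma\varepsilon_j(t)$, with $\vartheta_0=0$. Given $\vartheta_1=x$, the two laws of the data differ only through the law of $\vartheta_2,\dots,\vartheta_M$. Their total variation distance is thus at most $\sqrt M\,H(p_0,p_1)\le1/2$.

For $x\in E$, the events $\{|\hat\theta_1-\varphi_i^{-1}(x)|<\lambda\}$, $i=0,1$, are disjoint. So the two conditional error probabilities sum to at least $1/2$. Integrating over $E$ gives the claim. ∎

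*Three two-point constructions.* Take $\varphi_0=\mathrm{id}$, $f_{(0)}=f_0$ and $\varphi_1=\varphi=\mathrm{id}+u$, with a small constant $c$ in the following table.

| Case | $u(x)$ | $\eta$ | $f_{(1)}$ |
|---|---|---|---|
| $d=1$ | $\eta\sin(2\pi x/h)$ | $c\min(h^a,h^{1+\beta})$ | $f_0^\varphi$ |
| $d=1$ | $\eta\sin(2\pi x/h)$ | $c\min(h^a,hM^{-1/2})$ | $f_0$ |
| $d\ge2$ | $\eta\sin(2\pi x^{(2)}/h)\,e_1$ | $c\min(h^a,h^\beta)$ | $f_0^\varphi$ |

In every row, $\|\nabla u\|\le1/2$ and $\|u\|_\gamma\le C_\gamma\eta h^{-\gamma}$ for each $\gamma>0$. In the third row, $\varphi$ is a shear, so $\det\nabla\varphi=1$. By Appendix E, all these hypotheses satisfy (H-1) and (H-2).

In the first and third rows, $p_0=p_1=f_0$. In the second row, a change of variables and the smoothness of $\sqrt{f_0}$ give

$$H(p_0,p_1)=H(f_0^\varphi,f_0)\le C\eta/h\le\tfrac12M^{-1/2}.$$

Let $E=\{x\in B:|u(\varphi^{-1}(x))|\ge\eta/2\}$. This set occupies a fixed proportion of every cell contained in $B$, so its measure is at least $c$. On $E$ we have $p_0,p_1\ge c$ and $|x-\varphi^{-1}(x)|\ge\eta/2$. By Lemma 2, $\eta$ is unavoidable in each row.

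*Vortices.* It remains to obtain the level $\min(h^a,\delta_*^a)$ for $d\ge2$. We use Assouad's method [14, Ch. 2]. Let $\delta=h/\lceil h/\delta_*\rceil$, so that

$$\tfrac12\min(h,\delta_*)\le\delta\le\min(h,\delta_*).$$

Tile $\mathbb R^d$ by the cubes of side $\delta$ with vertices in $\delta\mathbb Z^d$. They fall into $J=(h/\delta)^d$ classes modulo $\Lambda$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,\frac14]$ and to 0 on $[\frac13,\infty)$. Let $\mathrm{Rot}(\alpha)$ be the rotation by the angle $\alpha$ in the first two coordinates. Put $\eta=c_3\delta^a$, with $c_3$ small. On a cube with centre $z$, define

$$T(x)=z+\mathrm{Rot}\Big(\frac\eta\delta\,\chi\Big(\frac{|x-z|}\delta\Big)\Big)(x-z).$$

This map rotates each sphere centred at $z$, and is the identity near the boundary of the cube. It is therefore a volume-preserving diffeomorphism of the cube. The derivatives of order $k$ of $T-\mathrm{id}$ are $O(\eta\delta^{-k})$.

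For $\omega\in\{0,1\}^J$, let $\varphi_\omega$ equal $T$ on the cubes of each class $k$ with $\omega_k=1$, and the identity elsewhere. Then $\varphi_\omega$ is a warp with $\|\varphi_\omega-\mathrm{id}\|_a\le1$. We use the hypotheses $(s_0^{\varphi_\omega},f_0)$, for which $\vartheta_1$ has density $p_\omega=f_0\circ\varphi_\omega^{-1}$.

Suppose that $\omega$ and $\omega'$ differ only at $k$. Then $|\sqrt{p_\omega}-\sqrt{p_{\omega'}}|\le C\eta$. This difference is supported in the part of $Q$ covered by the cubes of class $k$, which has volume at most $1/J$. Hence

$$MH^2(p_\omega,p_{\omega'})\le CM\eta^2/J=Cc_3^2\,Mn^d\delta^{2a+d}\le1/4 .$$

Let $E_k$ be the set of $x\in B$ which lie in a cube of class $k$, with centre $z$, and satisfy $|x-z|\le\delta/4$ and $|x^{(1)}-z^{(1)}|\ge\delta/8$. On $E_k$ we have $|T^{-1}(x)-x|\ge\eta/16$, and all the $p_\omega$ are at least $c$. The sets $E_k$ are disjoint, and their total measure is at least $c$.

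Apply Lemma 2 to each pair differing only at $k$, with $E=E_k$, and sum over $k$:

$$2^{-J}\sum_\omega\mathbb P_\omega\big(|\hat\theta_1-\theta_1|\ge\eta/32\big)\ge c\sum_k|E_k|\ge c .$$

Since $\eta\ge c\min(h^a,\delta_*^a)$, the proof is complete. ∎

### G. Proof of the lower bound in Theorem 2

We use the van Trees inequality [15] in the following form. Let $p_z$ be densities with $\sqrt{p_z}$ smooth in $z$ and Fisher information matrix $I(z)$. Let $z$ have a $C^1$ prior density on a cube, vanishing on its boundary, with information matrix $I_0$. Then, for $w\neq0$, every estimator $T$ based on $m$ independent observations satisfies

$$\mathbb E(T-w\cdot z)^2\ge\frac{|w|^4}{w^\top(m\,\mathbb EI(z)+I_0)\,w}. \tag{9}$$

Fix an integer $K$ and a number $A>0$. Let $g=(g_1,\dots,g_K)$ consist of the first $K$ nonconstant functions of the real orthonormal trigonometric basis of $L^2[0,1]$. The function $G(v)=\int_0^vg$ has period 1. For $z\in[-A/\sqrt M,A/\sqrt M]^K$, define a warp $\varphi_z$ by

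$$\varphi_z^{-1}(x)=x+h\,z\cdot G(x/h).$$

We have $\|\varphi_z^{-1}-\mathrm{id}\|_a=O(h^{1-a}M^{-1/2})\to0$. So $(s_0^{\varphi_z},f_0)$ satisfies the assumptions for large $n$, with $L_0$ independent of $K$ and $A$.

Under this hypothesis, the variables $\vartheta_j=\varphi_z(\theta_j)$ have density

$$p_z(x)=f_0(\varphi_z^{-1}(x))\,\big(1+z\cdot g(x/h)\big),$$

which is supported in $Q$. Uniformly in $x$ and $z$,

$$p_z(x)=f_0(x)+o(1),\qquad2\nabla_z\sqrt{p_z(x)}=\sqrt{f_0(x)}\,g(x/h)+o(1).$$

Since $\Pi f_0\to1$ uniformly, it follows that $I(z)=\mathrm{Id}+o(1)$.

Give the coordinates of $z$ independent priors with densities proportional to $\cos^2(\pi\sqrt Mz_k/(2A))$. Then $I_0=\pi^2MA^{-2}\,\mathrm{Id}$.

Reveal $\vartheta_1,\dots,\vartheta_M$ to the statistician. By (3), the law of the data given these variables does not depend on $z$. Given $\vartheta_1=x$, the target is $\theta_1=x+h\,G(x/h)\cdot z$. Bound the density of $\vartheta_1$ below by $\inf_zp_z(x)$, and apply (9) for each $x$ to $\vartheta_2,\dots,\vartheta_M$, with $w=hG(x/h)$. The Bayes mean squared error is at least

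$$\frac{h^2\int\inf_zp_z(x)\,|G(x/h)|^2dx}{M\,(1+\pi^2A^{-2}+o(1))}=\frac{h^2}M\cdot\frac{\int_0^1|G(v)|^2dv+o(1)}{1+\pi^2A^{-2}} .$$

Parseval's identity for the indicator of $[0,v]$ shows that $|G(v)|^2$ increases to $v-v^2$ as $K\to\infty$. Letting $A$ and $K$ tend to infinity gives

$$\liminf\ Mn^2R^2\ge\int_0^1(v-v^2)\,dv=\frac16.\qquad∎$$

## References

[1] T. Trigano, U. Isserles and Y. Ritov, "Semiparametric curve alignment and shift density estimation for biological data," *IEEE Trans. Signal Process.*, vol. 59, 2011. arXiv:0807.1271.

[2] F. Gamboa, J.-M. Loubes and E. Maza, "Semi-parametric estimation of shifts," *Electron. J. Stat.*, vol. 1, 2007.

[3] M. Vimond, "Efficient estimation for a subclass of shape invariant models," *Ann. Statist.*, vol. 38, 2010.

[4] I. Castillo and J.-M. Loubes, "Estimation of the distribution of random shifts deformation," *Math. Methods Statist.*, vol. 18, 2009.

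[5] J. Bigot and B. Charlier, "On the consistency of Fréchet means in deformable models for curve and image analysis," *Electron. J. Stat.*, vol. 5, 2011.

[6] C. Aguerrebere, M. Delbracio, A. Bartesaghi and G. Sapiro, "Fundamental limits in multi-image alignment," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[7] D. Robinson and P. Milanfar, "Statistical performance analysis of super-resolution," *IEEE Trans. Image Process.*, vol. 15, 2006.

[8] J. Anderson and I. R. King, "Toward high-precision astrometry with WFPC2. I. Deriving an accurate point-spread function," *Publ. Astron. Soc. Pac.*, vol. 112, 2000.

[9] J. Chen and J. Katz, "Elimination of peak-locking error in PIV analysis using the correlation mapping method," *Meas. Sci. Technol.*, vol. 16, 2005.

[10] E. Belau et al., "Charge collection in silicon strip detectors," *Nucl. Instrum. Methods*, vol. 214, 1983.

[11] G. I. Roth and J. Katz, "Five techniques for increasing the speed and accuracy of PIV interrogation," *Meas. Sci. Technol.*, vol. 12, 2001.

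[12] B. H. Savitzky et al., "Image registration of low signal-to-noise cryo-STEM data," arXiv:1710.09281.

[13] T. Bendory, A. Jaffe, W. Leeb, N. Sharon and A. Singer, "Super-resolution multi-reference alignment," arXiv:2006.15354.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
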